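# Multi-Player Bandits in Which Adversarial Collisions Cannot Be Amplified

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic multi-player bandits in which $N$ defenders share $K\ge N+M$ arms with $M$ colluding attackers and cannot tell who caused a collision. The attackers have two obvious options: to pose as defenders and take one share of the good arms each, or to destroy rewards by colliding. We prove that they need be left essentially no others. Our algorithm, VACANT, is given neither $N$, $M$, ranks, gaps nor the attack cost, and it needs no honest majority. Every defender earns the average of the $N+M$ best means per round, less the pulls that were actually jammed, an arbitrarily small multiple of the attack cost, and $O(\log T)$. No larger benchmark is attainable. The same algorithm is an $O(\log T)$-equilibrium against selfish coalitions of every size, without using punishment.

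## 1 Introduction

In Multi-Player Multi-Armed Bandits (MP-MAB), several players learn which arms are good while trying not to pull the same one. The model describes radios looking for free channels. A channel is open to any transmitter, so a cooperative player (a defender) does not know how many others are present, or how many of them are hostile.

Mahesh et al. (2022) proposed to measure robustness by the number $C$ of rounds in which an attacker collides with a defender. They showed that $O(\log T)$ such collisions cause linear regret for several standard algorithms. Their algorithm RESYNC limits the damage to $O(N^2+K\log T/\Delta^2)$ per attacked round. It needs the gap $\Delta$, the number of defenders and distinct ranks, and they asked whether these requirements can be removed.

A single collision destroys at most one unit of reward. Any further damage comes from the way the defenders react to it. Yet they cannot ignore collisions, because collisions are their only evidence that other players exist. This paper determines what defenders who know nothing about each other can guarantee, and shows that the damage caused by their reactions can be made negligible.

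| Algorithm | Needs, besides $K$ and $T$ | Benchmark | Loss against one attacker |
|---|---|---|---|
| RESYNC (Mahesh et al., 2022) | $N$, ranks, gap | best $N$ arms | $O((C+1)\log T)$ |
| RESYNC2 (Mahesh et al., 2022) | gap, source of each collision | best $N$ arms | $O(KC)+O(\log T)$ |
| Any algorithm, Proposition 1 | nothing | best $N$ arms | $O(C)+o(T)$ is impossible |
| VACANT, Theorem 1 | nothing | fair share | $(\mu_{(1)}+\varepsilon)C+O(\log T)$ |
| VACANT, Corollary 1 | $N$, ranks | best $N$ arms | $(\mu_{(1)}+\varepsilon)C+O(\log T)$ |
| Lower bound, Theorem 3 | any knowledge | best $N$ arms | $\mu_{(1)}C$ |

*Table 1: Summary of results. Here $\mu_{(1)}$ is the largest mean. The coefficients of $\log T$ depend on $K$, the gaps and, for VACANT, on $\varepsilon$.*

### 1.1 Related work

The closest work is Mahesh et al. (2022), whose model we use. Sawant et al. (2018) treat jammers that follow prescribed strategies. Magesh and Veeravalli (2025) allow heterogeneous rewards and obtain nearly logarithmic regret plus a term linear in the number of attacked rounds. They assume identifiers and one-bit messages that cannot be jammed.

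Boursier and Perchet (2020) construct equilibria for selfish players who observe an arm's value even when they collide. Their results cover several deviators only if the number of players is known. They regard robustness to selfish players and to jammers as incompatible, and Mahesh et al. (2022) turn their punishment scheme into an attack. We show that one algorithm can have both properties when attacks are priced by collisions.

In distributed computing, the ratio of damage to attack effort is called the jamming gain (Gilbert et al., 2009). Fake identities are limited there by radio resource testing, which uses the fact that a radio occupies one channel at a time (Newsome et al., 2004; Gilbert et al., 2014). We use the same fact, but our players cannot send messages and must also learn the arms.

We borrow several other ideas:

- Musical Chairs is due to Rosenski et al. (2016).
- Renaming by approximate agreement appears in Okun (2010).
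- Our schedule is the Fisher–Yates shuffle. Its nesting property also underlies consistent hashing (Lamping and Veach, 2014).
- Perturbing thresholds so that nearby estimates give the same decision is in the spirit of Bubeck et al. (2021).
- Exploring from the last position of a ranking follows Wang et al. (2020) and Boursier and Perchet (2020).

### 1.2 Contributions

- **The attainable benchmark.** Without $N$ and ranks, regret $O(C)+o(T)$ against the best $N$ arms is impossible. The most a defender can be promised is the average of the $N+M$ best means, which we call her *fair share* (Proposition 1).
- **Main result.** VACANT secures the fair share for every defender. The cost of an attack exceeds its direct damage by only $\varepsilon C+O(\log T)$ (Theorem 1). Given $N$ and ranks, it has the same guarantee against the best $N$ arms, without knowing the gaps (Corollary 1).
- **Selfish players.** No coalition gains more than $O(\log T)$ by deviating from VACANT, and collisions reduce its payoff (Theorem 2).
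- **Lower bounds.** Against one attacker, the coefficient of $C$ is optimal up to $\varepsilon$ in Corollary 1, and up to $\varepsilon$ and the spread of the top means in Theorem 1. The condition $N+M\le K$ cannot be dropped. Robustness also forces each defender to do her own exploration (Section 6).

The proofs for Sections 4 and 5 are in Appendix A.

## 2 Preliminaries

There are $K\ge2$ arms and $T$ rounds. Arm $k$ has i.i.d. rewards in $[0,1]$ with mean $\mu_k$. The means are distinct and are ordered as $\mu_{(1)}>\dots>\mu_{(K)}$. There are $N\ge1$ defenders and $M\ge0$ attackers. Unless stated otherwise,
$$n:=N+M\le K.$$
We write
$$\bar\mu_m=\frac1m\sum_{a\le m}\mu_{(a)},\qquad \Delta=\min_{a\le\min(n,K-1)}\big(\mu_{(a)}-\mu_{(a+1)}\big).$$

In round $t$, defender $j$ pulls an arm $\pi^j(t)$. She observes whether anyone else pulled it, but not who did. If nobody did, she receives and observes its reward. Otherwise she receives zero.

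The defenders share a clock and the arm labels. They are *anonymous*: all run the same algorithm with independent private coins.

The attackers collude. They know the instance, the algorithm and the entire past, including the defenders' past coins. In round $t$ they choose a set $A_t$ of at most $M$ arms, before that round's coins and rewards are drawn.

Let $C_j$ be the number of rounds with $\pi^j(t)\in A_t$. The *attack cost* $C$ is the number of rounds in which this holds for some $j$. The *direct damage* of an attacked round is
$$d=\mu_{(1)}+\dots+\mu_{(\min(M,N))}.$$
This is the most that $M$ attackers can destroy in one round. For one attacker, $d=\mu_{(1)}$.

Let $W_j$ be the sum of $\mu_{\pi^j(t)}$ over the rounds in which $j$ does not collide. The usual regret and the *shortfall* of defender $j$ from her fair share are
$$R_T=NT\bar\mu_N-\sum_j W_j,\qquad S_j=(T\bar\mu_n-W_j)^+.$$
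When there are no attackers, $R_T\le\sum_jS_j$.

## 3 Limits of the Usual Benchmark

The simplest attack is to behave like a defender. It rules out the usual benchmark when $N$ is unknown.

**Proposition 1.** *Let $\mu_{(n)}>0$. Suppose an anonymous algorithm is not told $N$, and has expected regret at most $\rho$ with $n$ defenders and no attackers. For every $N<n$, there is an attack by $n-N$ attackers with*
$$\mathbb EC\le\frac{\rho}{2\mu_{(n)}},\qquad \mathbb EW_j\le T\bar\mu_n\ \text{ for all } j.$$
*In particular, $\mathbb ER_T\ge N(\bar\mu_N-\bar\mu_n)T=\Omega(T)$.*

*Proof.* The attackers run the algorithm, so play has the same law as with $n$ defenders. The $n$ players earn at most $n\bar\mu_n$ per round, and symmetry gives the bound on $\mathbb EW_j$. In a round with a collision at most $n-2$ players earn anything, so that round adds at least $2\mu_{(n)}$ to the regret of the $n$ players. This bounds $\mathbb EC$. ∎

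Thus an algorithm with sublinear regret in the absence of attackers cannot promise $\mathbb EW_j\ge bT-O(\mathbb EC)-o(T)$ for any $b>\bar\mu_n$.

## 4 The VACANT Algorithm

Attackers can pose as defenders, show different collisions to different defenders, and stop an arm from being sampled just when the defenders disagree about it. VACANT handles this with three ideas.

1. The defenders subsample their observations so that all of them see each arm at exactly the same rate, whatever the attackers do.
2. They use a schedule that stays collision-free when they disagree about the number of players.
3. They keep pulling an unresolved arm, so attackers who delay learning must pay at a constant rate.

### 4.1 Description of VACANT

The inputs are $K$, $T$ and $\varepsilon\in(0,1]$. Set
$$\delta=\frac{\varepsilon}{16K^3},\quad \gamma=\frac\delta K,\quad \lambda=\frac\gamma K,\quad \ell=\lceil3\log(3KT)\rceil,\quad H=\Big\lceil\frac{18K^2\ell}{\lambda\delta^2}\Big\rceil.$$
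Let $B$ be the least prime with $B\ge23K^2/\delta$. A *block* has $H$ rounds. An *epoch* has $B^2$ blocks, and so $T_B=B^2H$ rounds.

After a short start, every defender has an *intended arm* in each round. She is *active* at first and may later *retire* for good. A retired defender always pulls her intended arm.

**Probing and recording.** An active defender pulls her intended arm with probability $1-\gamma$. Otherwise she *probes*, meaning that she pulls a uniformly random arm. Let $p_j(k)\ge\lambda$ be her overall probability of pulling $k$ in the current round. After a collision-free pull of $k$, she *records* the observation with probability
$$\lambda\,\frac{1-p_j(k)}{p_j(k)}.\tag{1}$$
She uses only recorded observations. For each block, she estimates the occupancy of arm $k$ by
$$\hat o_{j,k}=1-\frac{\text{her number of records of }k\text{ in the block}}{\lambda H}.$$

**Initialization.** This phase takes $T_0=K\ell+H$ rounds. For $K\ell$ rounds, defender $j$ plays Musical Chairs: she pulls uniformly random arms until a pull is collision-free, and then stays on that arm, her *home* $h_j$.

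For one block she then intends $h_j$, while probing and recording. With $\beta=1+1/(2K)$, she sets her *slot* and her *count* to
$$s_j=\Big\lfloor\beta\sum_{k\le h_j}\hat o_{j,k}\Big\rfloor,\qquad n_j=\Big\lfloor\beta\Big(2\delta+\sum_{k\le K}\hat o_{j,k}\Big)\Big\rfloor.\tag{2}$$
A defender who finds no home uses arm 1. Slots are clipped to $[1,K]$ and counts to $[s_j,K]$. These conventions matter only on the failure event of Lemma 2.

**Schedule.** The remaining rounds form the *main phase*, which is divided into epochs. It uses the following deterministic table, which depends only on $K$ and is known to the attackers.

**Lemma 1.** *There are permutations $\sigma_m^t$ of $[m]$, for $m\le K$ and $t\ge1$, with these properties.*

*(a) If $s\ne s'$ and $m,m'\ge\max(s,s')$, then $\sigma^t_m(s)\ne\sigma^t_{m'}(s')$.*

*(b) Let $s,a\le m$. In any interval of $h$ rounds, the number of rounds with $\sigma_m^t(s)=a$ is within $2K^3$ of $h/m$. For $m<b\le K$, the number with $\sigma^t_m(s)=m$ and $\sigma^t_K(s)=b$ is within $2K^3$ of $h/(mK)$.*

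The *nominal position* of defender $j$ in round $t$ is $a_j(t)=\sigma^t_{n_j}(s_j)$.

**Ranking.** Suppose that at the start of an epoch an active defender has $q_k$ records of arm $k$ from the main phase, with total reward $x_k$. With $D=B^2\ell$, she computes
$$\hat\mu_k=\frac{x_k+D}{q_k+D},\qquad \hat w_k=\sqrt{\frac{\ell}{q_k+D}}.$$
These values stay fixed during the epoch. The blocks of the epoch are labelled by the pairs $(y_1,y_2)\in\{0,\dots,B-1\}^2$. In block $(y_1,y_2)$ she ranks the arms by decreasing index
$$\hat I_k=\hat\mu_k+\xi_k\hat w_k,\qquad \xi_k=B+\big((y_1+ky_2)\bmod B\big).$$
All ties are broken by arm label.

**Retirement test.** At the start of each epoch an active defender forms the intervals
$$[L_k,U_k]=[\hat\mu_k-2B\hat w_k,\ \hat\mu_k+5B\hat w_k]$$
and lists the arms as $e_1,\dots,e_K$ by decreasing $U_k$. If $L_{e_i}>U_{e_{i+1}}$ for all $i\le\min(n_j,K-1)$, she retires. From then on she keeps her count and uses the ranking $e_1,\dots,e_{n_j}$.

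Otherwise, let $i$ be the first index at which the test fails. Her *target* for the epoch is whichever of $e_i,e_{i+1}$ has the longer interval.

> **Algorithm 1: VACANT, for defender $j$**
>
> 1. Run the initialization to obtain $s_j$ and $n_j$.
> 2. At the start of each epoch, if active, run the retirement test.
> 3. At the start of each block, if active, rank the arms. Let $b$ be the position of the target in this ranking.
> 4. In round $t$, intend the arm in position $a_j(t)$, with one exception. If active, and $a_j(t)=n_j<b$ and $\sigma_K^t(s_j)=b$, intend the target instead. In that case $j$ is *diverted*.
> 5. If active, probe and record as in (1). If retired, pull the intended arm.
> 6. At the end of each epoch, if active, update $n_j\leftarrow\max\big(n_j,\lceil\sum_k\hat o_{j,k}-\delta\rceil\big)$ once for each block of the epoch.

### 4.2 Analysis of the VACANT Algorithm

Define
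$$Z=\frac{4K}{\gamma}\Big(\frac{256B^2\ell}{\lambda\Delta^2}+T_B\Big)=O\Big(\Big(\frac{K^{20}}{\varepsilon^4\Delta^2}+\frac{K^{28}}{\varepsilon^6}\Big)\log(KT)\Big).$$
We have not tried to optimize the exponents.

**Theorem 1.** *Let $N$ defenders run VACANT against any $M$ attackers, with $N+M\le K$. Every defender $j$ satisfies*
$$\mathbb ES_j\le\mu_{(1)}\,\mathbb EC_j+\frac\varepsilon K\,\mathbb EC+4Z.$$
*Together, the defenders satisfy*
$$\sum_j\mathbb ES_j\le(d+\varepsilon)\,\mathbb EC+4NZ.$$

**Corollary 1.** *Suppose the defenders know $N$ and have distinct ranks in $[N]$. Let them skip the initialization, use their ranks as slots, and keep $n_j=N$ throughout. Then, for any number of attackers,*
$$\mathbb ER_T\le(d+\varepsilon)\,\mathbb EC+4NZ,$$
*where $\Delta$ is defined with $N$ in place of $n$.*

The proof has three steps. We first show that the defenders have nearly the same view. Let $\mathcal F_t$ be generated by everything before round $t$, together with $A_t$. The conditional probability that nobody pulls arm $k$ is its *vacancy*
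$$v_k(t)=\mathbb 1(k\notin A_t)\prod_{i=1}^N\big(1-p_i(k)\big),$$
where $p_i$ is a point mass if $i$ has retired.

**Lemma 2.** *Given $\mathcal F_t$, every active defender records arm $k$ with probability exactly $\lambda v_k(t)$. Moreover, there is an event $\mathcal G$ of probability at least $1-1/(KT)$ on which the following hold.*

*(a) The defenders find distinct homes.*

*(b) Take any defender, any arm $k$, and any interval of rounds in which she is active. Let $q$ and $x$ be the number and total reward of her records of $k$, and let $\Lambda=\lambda\sum_tv_k(t)$, all over that interval. Then*
$$\max\big(|q-\Lambda|,\ |x-\mu_k\Lambda|\big)\le3\sqrt{\ell(\Lambda+\ell)}.$$

**Lemma 3.** *On $\mathcal G$, the slots are distinct, and $\max_is_i\le n_j\le n$ for every $j$ throughout the main phase.*

The counts may differ between defenders. By Lemma 1(a), this causes no collisions.

The second step concerns the rankings. At the start of an epoch, let $\Lambda_k=\lambda\sum_tv_k(t)$, summed over the earlier rounds of the main phase, and let $w_k=\sqrt{\ell/(\Lambda_k+D)}$. Arm $k$ is *wide* in that epoch if $16Bw_k\ge\Delta$.

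A round, block or epoch of the main phase is *live* if some defender is active in it. A live block is *agreed* if all active defenders use the same ranking.

**Lemma 4.** *On $\mathcal G$, the following hold.*

*(a) Every target is wide. The ranking of a retired defender $j$ consists of the $n_j$ best arms in their true order.*

*(b) At least a $1-\delta$ fraction of the $B^2$ blocks of a live epoch are agreed.*

*(c) In an agreed block, every retired defender's ranking is a prefix of the common ranking. In every round of an agreed block, and in every round after all defenders have retired, the intended arms are distinct.*

*(d) Suppose $k$ precedes $k'$ in an active defender's ranking, $\mu_k<\mu_{k'}$, and $k'$ is one of the $n$ best arms. Then $k$ is wide.*

The third step shows that keeping the defenders active is expensive. A round is *informative* if some wide arm has $v_k(t)\ge\gamma/4$. It is *contested* if $A_t$ contains an intended arm.

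**Lemma 5.** *There are at most $Z$ informative rounds. On $\mathcal G$, every agreed block has these properties.*

*(a) In a round that is not informative, each wide arm lies in $A_t$ or is intended by a retired defender.*

*(b) If the block is complete, at least $H/(2K^2)$ of its rounds are informative or contested.*

Let $\tau$ be the number of live rounds, and let $P$ be the number of them in which some defender probes.

**Lemma 6.** *We have $\mathbb EP\le\delta\,\mathbb E\tau$ and $\mathbb E\tau\le4K^2\,\mathbb EC+5K^2Z$.*

Probes and disagreements therefore spoil about $2\delta\,\mathbb E\tau$ rounds, which is a small multiple of $\mathbb EC$ plus $O(Z)$. In almost all other rounds, a defender who is not jammed earns at least $\mu_{(a_j(t))}$. These values average to at least $\bar\mu_n$.

## 5 Robustness to Selfish Coalitions

Now regard the $M$ attackers as a coalition that wants reward. Let $V$ be the sum of $\mu_k$ over all rounds $t$ and all arms $k\in A_t$ that no defender pulls in round $t$. The coalition's expected reward is at most $\mathbb EV$.

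**Theorem 2.** *Let $M\ge1$, $N+M\le K$ and $\varepsilon\le\mu_{(n)}$. Against VACANT, every strategy of the coalition satisfies*
$$\mathbb EV\le MT\bar\mu_n-\frac{\mu_{(n)}}{4K^2}\,\mathbb EC+O(KZ).$$
*Consequently, if $n\le K$ players are asked to run VACANT, no coalition can increase its total expected reward by more than $O(KZ)$ by deviating.*

This does not follow from Theorem 1. A coalition could stay silent during initialization, then use one member to keep a bad arm unresolved while another enjoys a good arm. Line 6 of Algorithm 1 defeats this plan by continuing to count the players for as long as learning continues.

## 6 Lower Bounds

We first bound the coefficient of the attack cost. The bound applies even to centralized defenders who know the means.

**Theorem 3.** *Fix an instance, and let $N<K$ and $M=1$.*

*(a) If $\mathbb ER_T\le\kappa\,\mathbb EC+o(T)$ for every attack, then $\kappa\ge\mu_{(1)}$.*

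*(b) If $\sum_j\mathbb ES_j\le\kappa\,\mathbb EC+o(T)$ for every attack, then $\kappa\ge\mu_{(1)}-(\bar\mu_{N+1}-\mu_{(N+1)})$.*

*Proof.* The attacker always pulls the best arm. The defenders then earn at most $\mu_{(2)}+\dots+\mu_{(N+1)}$ per round. In a round in which one of them meets the attacker, this bound drops by $\mu_{(N+1)}$.

So the quantity being bounded is at least $gT+\mu_{(N+1)}\mathbb EC$. Here $g=\mu_{(1)}-\mu_{(N+1)}$ in (a), and $g=\mu_{(1)}-\bar\mu_{N+1}$ in (b). Since $g>0$ and $0\le\mathbb EC\le T$, any $\kappa<g+\mu_{(N+1)}$ leaves a remainder linear in $T$. ∎

With one player more than there are arms, amplification cannot be avoided once $K>4$.

**Proposition 2.** *Let $N=K$, $M=1$ and $\mu_{(K)}\ge(1-\frac1{2K})\mu_{(1)}$. Against any anonymous algorithm, some attack has $\mathbb EC\ge2T/(K+1)$ and*
$$\sum_j\Big(\frac{K\bar\mu_K}{K+1}\,T-\mathbb EW_j\Big)\ge\frac K4\,\mu_{(1)}\,\mathbb EC.$$

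*Proof.* The attacker runs the algorithm. By symmetry, each of the $K+1$ players collides in the same expected fraction $f$ of the rounds, and $\mathbb EC=fT$. At least two players collide in every round, so $f\ge2/(K+1)$. Now $\mathbb EW_j\le\mu_{(1)}(1-f)T$, whereas
$$\frac{K\bar\mu_K}{K+1}\ge\mu_{(1)}\Big(1-\frac3{2(K+1)}\Big)\ge\mu_{(1)}\Big(1-\frac{3f}4\Big).$$
Subtract and sum over the $K$ defenders. ∎

Finally, VACANT shares no statistics between defenders. Besson and Kaufmann (2018) proposed a lower bound for decentralized play equal to $n$ times the centralized bound. Boursier and Perchet (2019) beat it by communicating through collisions. The bound does hold for robust algorithms.

**Theorem 4.** *Consider Bernoulli instances with distinct means in $(0,1)$, and an anonymous algorithm that is not told $N$. Suppose that for every instance, every $N+M\le K$ and every $\alpha>0$, once $T$ is large enough all attacks satisfy $\mathbb ES_j\le T^\alpha(1+\mathbb EC)$. Then, with $n<K$ defenders and no attackers,*
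$$\liminf_{T\to\infty}\frac{\mathbb ER_T}{\log T}\ge n\sum_{a>n}\frac{\mu_{(n)}-\mu_{(a)}}{\mathrm{kl}(\mu_{(a)},\mu_{(n)})},$$
*where $\mathrm{kl}$ is the Bernoulli relative entropy.*

*Proof.* We use the change of measure of Lai and Robbins (1985). Let $\mathbb P$ be the law of play with $n$ defenders, and let $T_{j,k}$ count the pulls of $k$ by $j$. Comparing each defender's reward with $\mu_{(n)}$ in each round gives
$$R_T\ge\sum_j\sum_{k:\,\mu_k<\mu_{(n)}}(\mu_{(n)}-\mu_k)\,T_{j,k}.\tag{3}$$

Fix $j$, an arm $k$ with $\mu_k<\mu_{(n)}$, a number $\alpha\in(0,1/2)$, and $\mu'\in(\mu_{(n)},1)$ different from all the means. Replacing $\mu_k$ by $\mu'$ raises $\bar\mu_n$ by $\zeta=(\mu'-\mu_{(n)})/n$. Let $\mathcal E$ be the event that all of the following hold:

- $j$ collides fewer than $T^\alpha$ times;
- $T_{j,k}\le\zeta T/3$;
- $W_j\le(\bar\mu_n+\zeta/3)T$, with both sides computed from the original means.

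Apply the hypothesis with $\alpha/2$ and no attackers. Each round with a collision costs at least $2\mu_{(n)}$, inequality (3) holds, and $W_j-T\bar\mu_n\le\sum_{i\ne j}S_i$. Markov's inequality therefore gives $\mathbb P(\mathcal E)\to1$.

In a second world $\mathbb Q$, arm $k$ has mean $\mu'$ and $j$ is the only defender. The $n-1$ attackers run the algorithm, but replace their rewards from arm $k$ by fresh Bernoulli($\mu_k$) draws. They fall silent after $\lceil T^\alpha\rceil$ collisions with $j$. On $\mathcal E$ her shortfall in this world is at least $\zeta T/3$, so $\mathbb Q(\mathcal E)=O(T^{2\alpha-1})$.

Stop the transcript of the $n$ copies of the algorithm at the $\lceil T^\alpha\rceil$-th collision of $j$, or at time $T$ if that comes first. The stopped transcript determines $\mathcal E$. Its two laws differ only in $j$'s rewards from arm $k$. By the chain rule and data processing,
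$$\mathbb E_{\mathbb P}[T_{j,k}]\,\mathrm{kl}(\mu_k,\mu')\ge\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}-\log2\ge(1-2\alpha-o(1))\log T.$$
Let $\alpha\downarrow0$ and $\mu'\downarrow\mu_{(n)}$, and apply (3). ∎

## 7 Discussion

Defenders who know nothing about each other must concede one share to each attacker, and must lose the pulls that are jammed. We showed that they need concede almost nothing else, even when attackers are the majority. The same protocol also removes the incentive to collude.

Several questions remain. The polynomial in $K/\varepsilon$ is far too large for practical use. The logarithmic term scales with $\Delta^{-2}$, where $\Delta$ is the smallest gap among the top $n+1$ arms, so it does not match Theorem 4. We do not know whether $\varepsilon=0$ is compatible with logarithmic regret. It would also be interesting to find the best coefficient of $C$ for anonymous defenders when $N+M>K$.

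## References

Besson, L., & Kaufmann, E. (2018). Multi-player bandits revisited. *ALT*. arXiv:1711.02317.

Boursier, E., & Perchet, V. (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*.

Boursier, E., & Perchet, V. (2020). Selfish robustness and equilibria in multi-player bandits. *COLT*. arXiv:2002.01197.

Bubeck, S., Budzinski, T., & Sellke, M. (2021). Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. *COLT*.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3(1).

Gilbert, S., Guerraoui, R., & Newport, C. (2009). Of malicious motes and suspicious sensors. *Theoretical Computer Science*, 410.

Gilbert, S., Newport, C., & Zheng, C. (2014). Who are you? Secure identities in ad hoc networks. *DISC*.

Lai, T. L., & Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1).

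Lamping, J., & Veach, E. (2014). A fast, minimal memory, consistent hash algorithm. arXiv:1406.2294.

Magesh, A., & Veeravalli, V. V. (2025). Heterogeneous multi-player multi-armed bandits robust to adversarial attacks. arXiv:2501.17882.

Mahesh, S., Rangi, A., Xu, H., & Tran-Thanh, L. (2022). Multi-player bandits robust to adversarial collisions. arXiv:2211.07817.

Newsome, J., Shi, E., Song, D., & Perrig, A. (2004). The Sybil attack in sensor networks: Analysis and defenses. *IPSN*.

Okun, M. (2010). Strong order-preserving renaming in the synchronous message passing model. *Theoretical Computer Science*, 411.

Rosenski, J., Shamir, O., & Szlak, L. (2016). Multi-player bandits: A musical chairs approach. *ICML*.

Sawant, S., Kumar, R., Hanawal, M. K., & Darak, S. J. (2018). Learning to coordinate in a decentralized cognitive radio network in presence of jammers. arXiv:1803.06810.

Wang, P.-A., Proutiere, A., Ariu, K., Jedra, Y., & Russo, A. (2020). Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*.

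## Appendix A: Proofs

We use the following form of the inequality of Freedman (1975). Let $(X_t)$ be a martingale with $X_0=0$, increments bounded by 1 in absolute value, and predictable quadratic variation $\langle X\rangle_t$. For $u,\ell>0$,
$$\mathbb P\Big(\exists t:\ |X_t|\ge\sqrt{2u\ell}+\tfrac23\ell\ \text{ and }\ \langle X\rangle_t\le u\Big)\le2e^{-\ell}.$$

The parameters satisfy $\delta\le1/128$, $B\ge100$, $B>K$, $\delta H\ge2K^5$, $T_0\le T_B$ and $Z\ge64K^5T_B$.

### A.1 The Schedule

*Proof of Lemma 1.* Given $u\in[1]\times[2]\times\dots\times[K]$, define permutations $\sigma_m$ of $[m]$ recursively. Set $\sigma_m(m)=u_m$, and for $s<m$ set
$$\sigma_m(s)=\begin{cases}m&\text{if }\sigma_{m-1}(s)=u_m,\\ \sigma_{m-1}(s)&\text{otherwise.}\end{cases}$$
Let $m\le m'$. Then $\sigma_{m'}(s')$ either equals $\sigma_m(s')$ or exceeds $m$. In both cases it differs from $\sigma_m(s)$. So (a) holds for every $u$.

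Now let $u$ be uniform. Then $\sigma_m$ is a uniform permutation, so $\mathbb P(\sigma_m(s)=a)=1/m$. For $b>m\ge s$, we have $\sigma_K(s)=b$ exactly when $u_b=\sigma_{b-1}(s)$ and $u_r\ne b$ for all $r>b$. Given $\sigma_m$, this has probability
$$\frac1b\prod_{r=b+1}^K\Big(1-\frac1r\Big)=\frac1K.$$
Thus the events in (b) have probabilities $1/m$ and $1/(mK)$.

There are $K^2(K+1)/2<K^3$ such events. By Carathéodory's theorem, some distribution on at most $K^3$ tuples $u^i$, with weights $\alpha_i$, gives all of them the same probabilities.

Let $f_i(t)$ be $\alpha_it$ minus the number of uses of $u^i$ in the first $t$ rounds. In round $t$, use a tuple that maximizes $f_i(t-1)+\alpha_i$. These numbers sum to 1, so their maximum is positive. By induction $f_i(t)>-1$ for all $i$.

Since also $\sum_if_i(t)=0$, the sum of $f_i(t)$ over any set of tuples has absolute value at most $K^3$. An interval is the difference of two prefixes, which gives (b). ∎

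### A.2 Records, Slots and Counts

*Proof of Lemma 2.* The defenders' pulls are independent given $\mathcal F_t$. By (1), an active defender $j$ records $k$ with probability
$$\mathbb 1(k\notin A_t)\;p_j(k)\prod_{i\ne j}\big(1-p_i(k)\big)\cdot\lambda\,\frac{1-p_j(k)}{p_j(k)}=\lambda v_k(t).$$
This event is independent of the round's reward.

During Musical Chairs, the other players cover at most $K-1$ arms. A defender without a home therefore finds one with probability at least $1/K$ in each round. She fails throughout with probability at most $e^{-\ell}$. Homes are distinct because a defender keeps pulling her home and a new home requires a collision-free pull.

For (b), fix a defender, an arm and a starting round. Stopped at her retirement, $q-\Lambda$ and $x-\mu_k\Lambda$ are martingales with increments bounded by 1 and predictable variation at most $\Lambda$. Apply Freedman's inequality for every $u\in[T]$, and use the case $u=\max(1,\lceil\Lambda\rceil)\le\Lambda+\ell$. The deviation is at most $(\sqrt2+\frac23)\sqrt{\ell(\Lambda+\ell)}$.

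The total failure probability is at most $(K+4K^2T^2)e^{-\ell}\le1/(KT)$. ∎

*Proof of Lemma 3.* For a block, let $o_k=1-H^{-1}\sum_tv_k(t)\ge0$. The sum $\sum_k(1-v_k(t))$ is the conditional expected number of arms pulled in round $t$. Hence $\sum_ko_k\le n$. By Lemma 2, every active defender has
$$|\hat o_{j,k}-o_k|\le3\sqrt{\frac{2\ell}{\lambda H}}\le\frac\delta K.\tag{4}$$

In the initialization block, $o_{h_j}\ge1-\gamma$. If $h_i<h_j$, then (4) gives
$$\sum_{k\le h_j}\hat o_{j,k}-\sum_{k\le h_i}\hat o_{i,k}\ge1-\gamma-2\delta\ge\frac1\beta.$$
So $s_j\ge s_i+1$. The same estimate shows that the value of $s_j$ in (2) is at least 1.

For any $i$ and $j$, (4) also gives
$$\sum_{k\le h_i}\hat o_{i,k}\le2\delta+\sum_k\hat o_{j,k}\le n+3\delta.$$
Since $\beta(n+3\delta)<n+1$, we obtain $s_i\le n_j\le n$, and no clipping occurs. Later updates can only raise a count. They keep it at most $n$, because $\sum_k\hat o_{j,k}-\delta\le\sum_ko_k\le n$. ∎

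### A.3 Rankings

*Proof of Lemma 4.* Fix an epoch and a defender who is active at its start. Define
$$c_k=\frac{\mu_k\Lambda_k+D}{\Lambda_k+D},\qquad I_k=c_k+\xi_kw_k.$$
These quantities do not depend on the defender. We have $w_k\le1/B$ and $0\le c_k-\mu_k\le B^2w_k^2\le Bw_k$.

By Lemma 2, both $|q_k-\Lambda_k|$ and $|x_k-\mu_k\Lambda_k|$ are at most $3w_k(\Lambda_k+D)$. Therefore
$$|\hat\mu_k-c_k|=\frac{|x_k-\mu_k\Lambda_k-c_k(q_k-\Lambda_k)|}{q_k+D}\le\frac{6w_k}{1-3w_k}\le7w_k.$$
Also, $\hat w_k/w_k$ lies between $(1+3w_k)^{-1/2}$ and $(1-3w_k)^{-1/2}$, so $|\hat w_k-w_k|\le2w_k^2\le2w_k/B$. Since $B\le\xi_k<2B$, it follows that
$$|\hat I_k-I_k|\le11w_k,\qquad \hat I_k\in[\mu_k,\mu_k+4Bw_k]\subseteq[L_k,U_k],\qquad U_k-L_k\le8Bw_k.\tag{5}$$

(a) The intervals contain the means. So if the test succeeds at all indices below $i$, then $e_1,\dots,e_{i-1}$ are the $i-1$ best arms in order. This proves the claim about retired defenders. (If $n_j=K$, the last arm is determined by the others.)

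If the test first fails at $i$, then $U_{e_i}\ge\mu_{(i)}$ and $U_{e_{i+1}}\ge L_{e_i}$. Suppose both intervals were shorter than $\Delta/2$. Then both $e_i$ and $e_{i+1}$ would have mean above $\mu_{(i)}-\Delta\ge\mu_{(i+1)}$. This is impossible, because neither is among the $i-1$ best arms. So the target's interval has length at least $\Delta/2$, and the target is wide by (5).

(b) Take $k\ne k'$ with $w_k\ge w_{k'}$. By (5), active defenders can disagree on their order only if $|I_k-I_{k'}|\le22w_k$. For each value of $\xi_{k'}$, at most 45 values of $\xi_k$ satisfy this.

Since $B$ is a prime larger than $K$, the pair $(\xi_k,\xi_{k'})$ takes each of its $B^2$ values in exactly one block. Summing over pairs, the fraction of blocks that are not agreed is at most $45\binom K2/B\le\delta$.

(c) Each $w_k$ is non-increasing over the epochs. By (5), the intervals held by a defender when she retires therefore contain the corresponding indices of all active defenders, in that epoch and in all later ones. Her test guarantees that any such indices put her $n_j$ arms first, in her order. This proves the prefix claim.

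Hence in an agreed block all defenders read their intended arms from one ranking. After all have retired, they read them from the true ranking. Defender $j$ uses position $\sigma^t_m(s_j)$ for some $m\in\{n_j,K\}$. These positions are distinct by Lemmas 1(a) and 3.

(d) By (5), $\mu_k+4Bw_k\ge\hat I_k\ge\hat I_{k'}\ge\mu_{k'}\ge\mu_k+\Delta$. ∎

### A.4 The Number of Live Rounds

*Proof of Lemma 5.* If arm $k$ is wide in an epoch, then $\Lambda_k\le256B^2\ell/\Delta^2$ at its start. So the sum of $v_k(t)$ over all epochs in which $k$ is wide is at most $256B^2\ell/(\lambda\Delta^2)+T_B$. Each informative round contributes at least $\gamma/4$ to one of these $K$ sums. Hence there are at most $Z$ informative rounds.

(a) Suppose a wide arm $k$ is outside $A_t$ and is not intended by a retired defender. At most one defender intends it. If one does, she is active and avoids it with probability $\gamma(1-1/K)\ge\gamma/2$. Every other defender pulls it with probability at most $\lambda$. So $v_k(t)\ge(\gamma/2)(1-\lambda)^N\ge\gamma/4$, and the round is informative.

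(b) Take an active defender. By Lemma 1(b) and line 4 of Algorithm 1, she intends her target in at least $H/K^2-2K^3\ge H/(2K^2)$ rounds of the block, whatever its position. The target is wide, and nobody else intends it in those rounds. By (a), each of these rounds is informative or contested. ∎

*Proof of Lemma 6.* Whether round $t$ is live is determined by $\mathcal F_t$. A live round contains a probe with conditional probability at most $N\gamma\le\delta$. This gives $\mathbb EP\le\delta\,\mathbb E\tau$.

At least $\tau-T_B$ live rounds lie in complete epochs. A contested round without a probe counts towards $C$. Lemmas 4(b) and 5 therefore give, on $\mathcal G$,
$$\frac{(1-\delta)(\tau-T_B)}{2K^2}\le Z+C+P.$$
Since $T\,\mathbb P(\mathcal G^c)\le1$, we obtain
$$\mathbb E\tau\le T_B+1+3K^2\big(Z+\mathbb EC+\delta\,\mathbb E\tau\big).$$
Now $3K^2\delta\le1/4$, and rearranging proves the claim. ∎

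### A.5 Proof of Theorem 1 and Corollary 1

The claim is trivial if $T\le T_0$, so let $T>T_0$ and work on $\mathcal G$. Call a live round *exceptional* if it is informative, contains a probe, or lies in a block that is not agreed. By Lemmas 4(b) and 5, the number $Q$ of exceptional rounds satisfies
$$Q\le Z+P+\delta(\tau+T_B).$$

Consider any other round of the main phase. The defenders pull their intended arms, which are distinct. We claim that a defender $j$ whose arm is outside $A_t$ earns at least $\mu_{(a)}$, where $a=a_j(t)\le n$.

If she is retired, this is Lemma 4(a). If she is active, her arm is not wide, by Lemma 5(a). Targets are wide, so she is not diverted, and her arm is in position $a$. If its mean were below $\mu_{(a)}$, one of the $a$ best arms would come after it in the ranking. Lemma 4(d) would then make her arm wide. This proves the claim.

Let $Y_j$ be the sum of $\mu_{(a_j(t))}$ over the non-exceptional rounds of the main phase in which $j$ is jammed. Clearly $Y_j\le\mu_{(1)}C_j$. In such a round at most $\min(M,N)$ defenders are jammed, because their arms are distinct. Their nominal positions are also distinct, by Lemmas 1(a) and 3. Hence $\sum_jY_j\le dC$.

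The main phase splits into at most $K$ intervals on which $n_j$ is constant. On each of them $\bar\mu_{n_j}\ge\bar\mu_n$. Lemma 1(b) gives
$$\sum_{t>T_0}\mu_{(a_j(t))}\ge(T-T_0)\bar\mu_n-2K^5.$$
Combining these facts, on $\mathcal G$ we have
$$S_j\le Y_j+Q+T_0+2K^5.$$
By Lemma 6,
$$\mathbb E[Q\,\mathbb 1_{\mathcal G}]\le2Z+2\delta\,\mathbb E\tau\le\frac\varepsilon K\,\mathbb EC+3Z.$$
The event $\mathcal G^c$ contributes at most 1 to $\mathbb ES_j$, and $T_0+2K^5+1\le Z$. The two bounds on $Y_j$ now give the two statements of Theorem 1.

The bound on the number of attackers was used only to find homes and to prove Lemma 3. In the setting of Corollary 1 no homes are needed, and the conclusion of Lemma 3 holds by construction with $N$ in place of $n$. The rest of the argument applies with this replacement, and then $R_T\le\sum_jS_j$. ∎

### A.6 Proof of Theorem 2

Again let $T>T_0$ and work on $\mathcal G$. Let $O_t$ be the union of $A_t$ and the intended arms. Let $V_t$ be the total mean of the arms in $A_t$ that no defender intends. In a round without a probe, $V_t$ is exactly that round's contribution to $V$. Thus
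$$V\le KT_0+KP+\sum_{t>T_0}V_t.\tag{6}$$
Note that $|O_t|\le n$, and that $|O_t|\le n-1$ in a contested round.

**After all defenders have retired.** In these rounds,
$$V_t\le n\bar\mu_n-\mu_{(n)}\mathbb 1(t\text{ is contested})-\sum_j\mu_{(a_j(t))}.$$
Suppose there are $T'$ such rounds, of which $C'$ are contested. By Lemma 1(b), they contribute at most
$$MT'\bar\mu_n-\mu_{(n)}C'+2K^5.\tag{7}$$

**Steady blocks.** Call an agreed block *steady* if its epoch is complete and no count rises at the end of that epoch. Counts rise at most $K^2$ times in total. So at most $\delta\tau+(K^2+1)T_B$ live rounds lie outside steady blocks, and each has $V_t\le K$.

Fix a steady block with common ranking $k_1,\dots,k_K$, and let $z$ be its number of informative rounds. Let $m\le n$ be the least count of an active defender, and set
$$\Phi=\sum_{a\le m}\mu_{k_a},\qquad \theta=\max_{a\ge m}\mu_{k_a}.$$
Then $\theta\ge\mu_{(m)}\ge\mu_{(n)}$.

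By Lemma 4(d), every arm $k_a$ with $a\le m$ and $\mu_{k_a}<\theta$ is wide. By Lemma 5(a), all such arms lie in $O_t$ when $t$ is not informative. Arms in positions beyond $m$ have mean at most $\theta$, and they include the targets of diverted defenders, which are distinct. So in a round that is not informative,
$$\sum_{k\in O_t}(\mu_k-\theta)\le\Phi-m\theta+\sum_{j\text{ diverted}}\big(\mu_{\text{target of }j}-\theta\big).$$
Subtract the means of the intended arms. A diverted defender has $a_j(t)=n_j\ge m$, so $\mu_{k_{a_j(t)}}\le\theta$. We obtain
$$V_t\le\Phi+\theta\,(|O_t|-m)-\sum_j\mu_{k_{a_j(t)}}.\tag{8}$$
In an informative round, (8) holds with $K$ added to the right side.

For every defender $j$, the first $n_j$ arms of the ranking have average mean at least $\Phi/n$. If she is active, this follows from $m\le n_j\le n$. If she is retired, the average is $\bar\mu_{n_j}\ge\bar\mu_n\ge\Phi/n$. Sum (8) over the block, using Lemma 1(b) and $2K^5\le\delta H$:
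$$\sum_tV_t\le H\,\frac{M\Phi}{n}+\theta\sum_t(|O_t|-m)+\delta H+Kz.$$

We bound the first two terms in two cases.

*Case $m<n$.* Here $\Phi\le n\bar\mu_n-\mu_{(n)}$, so $M\Phi/n\le M\bar\mu_n-\mu_{(n)}/K$. Every $k\in O_t$ has $v_k(t)\le\gamma$, so the block average of $|O_t|$ is at most $\sum_ko_k+\delta$. The defender with count $m$ did not raise it, so $\sum_ko_k\le m+2\delta$ by (4). The second term is therefore at most $3\delta H$.

*Case $m=n$.* Here $M\Phi/n\le M\bar\mu_n$. Each summand $|O_t|-n$ is nonpositive, and it is at most $-1$ in a contested round. By Lemma 5(b), the second term is at most $-\mu_{(n)}H/(2K^2)+z$.

In both cases,
$$\sum_tV_t\le H\Big(M\bar\mu_n-\frac{\mu_{(n)}}{2K^2}+4\delta\Big)+(K+1)z.\tag{9}$$
The expression in parentheses is nonnegative.

**Summing up.** Combine (6), (7), (9) and the bound for the other live rounds. Since $C\le T_0+\tau+C'$, on $\mathcal G$ we obtain
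$$V+\frac{\mu_{(n)}}{4K^2}\,C\le MT\bar\mu_n-\Big(\frac{\mu_{(n)}}{4K^2}-(K+4)\delta\Big)\tau+KP+O(KZ).$$
The assumption $\varepsilon\le\mu_{(n)}$ gives $\mu_{(n)}/(4K^2)\ge4K\delta\ge(2K+4)\delta$. So the right side is at most
$$MT\bar\mu_n+K(P-\delta\tau)+O(KZ).$$
Off $\mathcal G$, the same bound holds with an extra $O(KT)$, which adds $O(1)$ in expectation. By Lemma 6, $\mathbb E(P-\delta\tau)\le0$. This proves the inequality in Theorem 2.

If all $n$ players follow VACANT, Theorem 1 with no attackers gives each an expected reward of at least $T\bar\mu_n-4Z$. A coalition of $M<n$ players therefore gains at most $O(KZ)$ by deviating. The coalition of all $n$ players can never earn more than $nT\bar\mu_n$ in expectation, so it gains at most $4nZ$. ∎
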